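# Entropic central limit theorems for deep neural networks without non-degeneracy assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fully connected network with Gaussian initialization and hidden widths of order $n$, observed together with its derivatives at finitely many inputs. For a class of piecewise analytic activations, we prove that its relative entropy with respect to the Gaussian limit is finite as soon as its law is absolutely continuous with respect to that limit. The entropy then has exact order $n^{-2}$, with an explicit leading term. Absolute continuity is automatic at large width for Tanh, Sigmoid, Softplus, GELU, Swish and Mish. For a larger class of activations we obtain the exact order $1/n$ in total variation and in all Wasserstein distances. No covariance matrix is assumed to be invertible. These results strengthen the main theorem of Celli and Peccati (2025), and they yield bounds for Bayesian posteriors. The main tool is an estimate for the logarithm of the density of a finite network that is polynomial in the number of parameters.

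## 1 Introduction and statement of the results

### 1.1 Overview

A fully connected network with Gaussian parameters converges in law to a Gaussian field as its hidden widths diverge [Ne, Ha]. Celli and Peccati [CP, Theorem 5] showed that, at finitely many inputs, the network and its derivatives lie within $O(1/n)$ of this limit in the total variation and 2-Wasserstein distances. They assume that all widths are of order $n$ and that the limiting covariance matrix of every layer is invertible. Two problems remain.

The first is convergence in relative entropy. The argument of [CP] controls the entropy only after restriction to an event where the conditional covariance $A$ is close to its limit. Their bound for the full entropy, [CP, Theorem 2], requires $A^{-1}$ to be square integrable. This can fail at every width, even for Swish and GELU (Proposition 1).

The second is the invertibility assumption. The first layer is affine in the input, so the assumption excludes all derivatives of order two or more, gradients at more than one point, and any set of more than $n_0+1$ inputs in $\mathbb R^{n_0}$.

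We solve both problems.

**Theorem 1 (Informal version of Theorems 3 and 5).** *Let $F$ be a finite collection of values and derivatives of a Gaussian network of fixed depth and widths of order $n$, and let $G\not\equiv0$ be its limit. With no non-degeneracy assumption,*
$$d_{TV}(F,G)\asymp W_p(F,G)\asymp n^{-1},\qquad D(G\|F)\asymp n^{-2}.$$
*For the usual piecewise analytic activations, either the law of $F$ has a singular part with respect to that of $G$, or*
$$D(F\|G)\asymp n^{-2}.$$
*For the usual analytic activations the second alternative holds for all large $n$. The upper bounds on $d_{TV}(F,G)$ and $D(F\|G)$ pass to posteriors with bounded likelihood.*

### 1.2 An abstract expansion

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. The standard Gaussian measure on $\mathbb R^k$ is $\gamma$, its density is $\phi$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. As usual, $d_{TV}(F,G)=\sup_B|\mathbb P(F\in B)-\mathbb P(G\in B)|$ and $W_p$ is the $p$-Wasserstein distance.

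Let $H_j=(-1)^j\phi^{-1}\nabla^j\phi$ be the Hermite tensors. For a symmetric matrix $M$ and a 4-tensor $S$ with symmetrization $\tilde S$, put
$$Q_{M,S}=\tfrac12\langle M,H_2\rangle+\tfrac18\langle S,H_4\rangle,\qquad\text{so that}\qquad \tfrac12\|Q_{M,S}\|_2^2=\tfrac14|M|^2+\tfrac3{16}|\tilde S|^2. \tag{1.1}$$

**Definition 1.** Let $F,G$ have laws $\mu,\nu$, and let $\mu=f\nu+\mu_s$ be the Lebesgue decomposition. Set
$$D_{ac}(F\|G)=\int f\log f\,d\nu .$$
We write $F\ll G$ if $\mu_s=0$. The *relative entropy* $D(F\|G)$ equals $D_{ac}(F\|G)$ if $F\ll G$, and $+\infty$ otherwise. For a random vector $Y$ in $\mathbb R^k$ whose absolutely continuous part has Lebesgue density $u$, set
$$\Xi(Y)=\int u\,(\log_+u)^2\,dy .$$

**Assumption 1.**

- $G\sim\mathcal N(0,K)$, where the range $\mathcal R$ of $K$ has dimension $k\ge1$, and $\Lambda$ is a matrix with $\Lambda K\Lambda^T=I_k$.
- Given a $\sigma$-field $\mathcal F$, the vector $F$ has law $\mathcal N(0,A)$.
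- On an event $E\in\mathcal F$, the range of $A$ is contained in $\mathcal R$. Put $\varepsilon=\mathbb P(E^c)$ and $\Delta=\Lambda(A-K)\Lambda^T1_E$.
- For some $p\ge6$, $h\le1/2$ and tensors $M,S$, one has $|\Delta|\le1/(4p)$, $|M|+|S|\le h$ and
$$|\mathbb E\Delta-M|+|\mathbb E\Delta^{\otimes2}-S|+|\mathbb E\Delta^{\otimes3}|+\mathbb E|\Delta|^4+\varepsilon\le h^2 .$$

**Theorem 2.** *Under Assumption 1, let $Q=Q_{M,S}$. There are $c,C>0$, depending only on $p,K,\Lambda$, such that*
$$\big|d_{TV}(F,G)-\tfrac12\|Q\|_1\big|\le Ch^2, \tag{1.2}$$
$$c\|Q\|_2-Ch^2\le W_1(F,G)\le W_p(F,G)\le Ch+C\big(\varepsilon(1+\mathbb E|F|^{2p})\big)^{1/(2p)}, \tag{1.3}$$
$$\big|D(G\|F)-\tfrac12\|Q\|_2^2\big|\le Ch^3+C\sqrt\varepsilon, \tag{1.4}$$
$$\big|D_{ac}(F\|G)-\tfrac12\|Q\|_2^2\big|\le Ch^3+C\sqrt\varepsilon\,\big(1+\mathbb E|F|^4+\Xi(\Lambda F)\big)^{1/2}. \tag{1.5}$$

In (1.5), the quantity $\Xi(\Lambda F)$ takes the place of the inverse moment in [CP, Theorem 2]. Most of our work consists in estimating it for networks.

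### 1.3 Networks and their jets

Fix $L,n_0,n_{L+1}\ge1$, $C_b\ge0$ and $C_W>0$. Given hidden widths $n_1,\dots,n_L$, the network is
$$z^{(1)}_j(x)=b^{(1)}_j+\sum_{j'=1}^{n_0}W^{(1)}_{jj'}x_{j'},\qquad z^{(\ell+1)}_j(x)=b_j^{(\ell+1)}+\sum_{j'=1}^{n_\ell}W^{(\ell+1)}_{jj'}\sigma\big(z^{(\ell)}_{j'}(x)\big). \tag{1.6}$$
The parameters are independent, with $b_j^{(\ell)}\sim\mathcal N(0,C_b)$ and $W^{(\ell)}_{jj'}\sim\mathcal N(0,C_W/n_{\ell-1})$. Those of the first $\ell$ layers generate $\mathcal F_\ell$. We write $n=\min(n_1,\dots,n_L)$, and $N$ for the number of random parameters.

Fix nonzero inputs $x^{(1)},\dots,x^{(d)}$, a finite family $V$ of directional derivatives and an order $q\ge0$. The *jet* of a function $g$ is the vector $(V^Jg(x^{(i)}))_{i\le d,\,|J|\le q}\in\mathbb R^m$. Let $\mathbf e$ be the jet of the constant $1$, and $Z_j^{(\ell)}$ the jet of $z_j^{(\ell)}$.

**Assumption 2.** The activation $\sigma$ is continuous, non-constant and polynomially bounded. If $q\ge1$, it is $C^{q-1}$ on $\mathbb R$ and $C^q$ off a finite set, and $\sigma^{(q)}$ (defined as $0$ where it does not exist) is polynomially bounded.

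This covers every non-constant activation and every order $q$ allowed in [CP]. By the chain rule, the jet of $\sigma\circ g$ is the image of the jet of $g$ under a polynomially bounded Borel map $\Phi:\mathbb R^m\to\mathbb R^m$. We compute all derivatives by this rule:
$$Z^{(\ell+1)}_j=b^{(\ell+1)}_j\mathbf e+\sum_{j'}W^{(\ell+1)}_{jj'}\Phi\big(Z^{(\ell)}_{j'}\big). \tag{1.7}$$

**Remark 1.** For $\sigma\in C^q$, formula (1.7) gives the classical derivatives. For piecewise analytic $\sigma$, which covers the other activations of [CP], it does so almost surely. Indeed, by induction on $\ell$, almost surely either $z_j^{(\ell)}(x^{(i)})$ avoids the breakpoints and isolated zeros of $\sigma$, or $z_j^{(\ell)}$ vanishes near $x^{(i)}$. The two cases correspond to positive and zero conditional variance.

Put $\Psi(\xi)=C_b\mathbf e\mathbf e^T+C_W\Phi(\xi)\Phi(\xi)^T$, and let $Z_B$ denote a vector with law $\mathcal N(0,B)$. Let $A^{(1)}=K^{(1)}$ be the covariance of $Z_1^{(1)}$, and define
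$$A^{(\ell+1)}=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\Psi\big(Z_j^{(\ell)}\big),\qquad K^{(\ell+1)}=\mathbb E\,\Psi(Z_{K^{(\ell)}}).$$
Given $\mathcal F_{\ell-1}$, the vectors $Z_j^{(\ell)}$ are i.i.d. with law $\mathcal N(0,A^{(\ell)})$. The recursion for $K^{(\ell)}$ is the differentiated form of the usual kernel recursion. Thus $K^{(\ell)}$ is the covariance of the jet of the limiting field, which [CP, Definition 7] requires to be invertible.

From now on $F=\Pi(Z_1^{(L+1)},\dots,Z_{n_{L+1}}^{(L+1)})$, where $\Pi$ selects a fixed set of coordinates. Its conditional and limiting covariances are
$$A=\Pi(I\otimes A^{(L+1)})\Pi^T,\qquad K=\Pi(I\otimes K^{(L+1)})\Pi^T .$$
We take $G\sim\mathcal N(0,K)$, suppose $K\ne0$, and fix $\mathcal R,k,\Lambda$ as in Assumption 1.

To describe the leading term, let $\mathcal S_\ell$ be the space of symmetric matrices whose range is contained in that of $K^{(\ell)}$. Let $\mathcal S_\ell^+$ be its open subset of positive semi-definite matrices having the same range as $K^{(\ell)}$. By Lemma 1 below, the maps
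$$T_\ell(B)=\mathbb E\,\Psi(Z_B)\in\mathcal S_{\ell+1},\qquad \Gamma_\ell(B)=\mathbb E\big[(\Psi(Z_B)-T_\ell(B))^{\otimes2}\big]$$
are smooth on $\mathcal S_\ell^+$. Let $T'_\ell$ and $T''_\ell$ be the derivatives at $K^{(\ell)}$, viewed as linear maps on $\mathcal S_\ell$ and $\mathcal S_\ell^{\otimes2}$. Starting from $M_1=0$ and $S_1=0$, set
$$M_{\ell+1}=T_\ell'M_\ell+\tfrac12T''_\ell S_\ell,\qquad S_{\ell+1}=(T'_\ell\otimes T'_\ell)S_\ell+\frac{\Gamma_\ell(K^{(\ell)})}{n_\ell}. \tag{1.8}$$
With $\lambda(B)=\Lambda\Pi(I\otimes B)\Pi^T\Lambda^T$, define
$$M=\lambda(M_{L+1}),\qquad S=(\lambda\otimes\lambda)S_{L+1},\qquad Q=Q_{M,S}. \tag{1.9}$$
Then $Q=\sum_{\ell\le L}Q_\ell/n_\ell$, where the $Q_\ell$ are polynomials of degree at most four that do not depend on the widths.

The entropic results need one more condition.

**Definition 2.** For $0<\delta\le1$ let $\Omega_\delta=\{w\in\mathbb C:|\mathrm{Im}\,w|<\delta(1+|\mathrm{Re}\,w|)\}$. The class $\mathcal H$ consists of the functions $\mathbb R\to\mathbb R$ that extend holomorphically to some $\Omega_\delta$, with modulus at most $\exp(C(1+|w|)^C)$ there.

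**Assumption 3.** The line is a finite union of intervals, on each of which $\sigma$ agrees with a member of $\mathcal H$.

The class $\mathcal H$ is an algebra. It is stable under differentiation (decrease $\delta$ and use Cauchy's estimates) and under integration ($\Omega_\delta$ is star-shaped). It contains the real entire functions of finite order, such as polynomials, sine, erf and GELU. The functions $1+e^w$, $1+e^{2w}$ and $1+(1+e^w)^2$ are bounded away from zero on $\Omega_{1/4}$, so $\mathcal H$ also contains Sigmoid, Tanh, Softplus, Swish and Mish. Assumption 3 admits in addition ReLU, leaky ReLU, ELU and all piecewise polynomial activations.

### 1.4 Main results: exact rates in the large-width limit

Constants may depend on all the data fixed above, and on the exponents $p$ and $a$ below. Unless stated otherwise, they do not depend on the hidden widths.

**Theorem 3.** *Suppose that Assumption 2 holds, and let $Q$ be given by (1.9). Then*
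$$c/n_L\le\|Q\|_1\le\|Q\|_2\le C/n. \tag{1.10}$$

*(i) For every $p\ge1$ and all sufficiently large $n$,*
$$d_{TV}(F,G)=\tfrac12\|Q\|_1+O(n^{-2}),\qquad D(G\|F)=\tfrac12\|Q\|_2^2+O(n^{-3}),$$
$$c\|Q\|_2-Cn^{-2}\le W_p(F,G)\le C/n .$$

*(ii) Suppose that Assumption 3 also holds. Then, at all widths, $D(F\|G)<\infty$ if and only if $F\ll G$. If $\max_{1\le\ell\le L}n_\ell\le n^a$ for a fixed $a$, then as $n\to\infty$,*
$$D_{ac}(F\|G)=\tfrac14|M|^2+\tfrac3{16}|\tilde S|^2+O(n^{-3}). \tag{1.11}$$

*(iii) If $\sigma\in\mathcal H$, then $F\ll G$ for all sufficiently large $n$. Hence (1.11) is an expansion of $D(F\|G)$.*

When the widths are comparable, (1.10) and (1.1) give the exact orders announced in Theorem 1. Part (ii) rests on the next estimate.

**Theorem 4.** *Under Assumptions 2 and 3, $\Xi(\Lambda F)\le CN^C$ for all widths $n_1,\dots,n_L\ge1$.*

### 1.5 Remarks on Theorem 3

**Remark 2.** Part (i) contains [CP, Theorem 5], and it needs neither invertibility nor comparable widths. Its lower bounds include derivatives and concern the limit $G$ itself. The lower bound in [CP, Remark 13] concerns $q=0$ and the law $\mathcal N(0,\mathbb EA)$. Our remainder constants are not explicit, and the depth and the inputs are fixed throughout.

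**Remark 3.** Both alternatives in part (ii) occur.

Suppose that $K^{(1)}$ is invertible, $n\ge m$, and $\sigma$ is constant on no interval, as for leaky ReLU and ELU. Almost everywhere, the Jacobian matrix of $\Phi$ is triangular with nonzero diagonal entries $\sigma'(\xi_{i,0})$. So $\Phi$ preserves absolute continuity, and by induction every $A^{(\ell)}$ is almost surely invertible. Hence $F\ll G$.

Suppose instead that $C_b>0$ and $\sigma$ is constant on an open interval, as for ReLU. With positive probability all the $z_j^{(L)}(x^{(i)})$ fall in that interval, and then every $Z_j^{(L+1)}$ is a multiple of $\mathbf e$. Hence $D(F\|G)=\infty$ whenever $k>n_{L+1}$.

The next statement shows that $\Omega_\delta$ cannot be replaced by a strip in Definition 2. It also shows that part (iii) cannot be upgraded to Fisher information or to any Rényi divergence of order above one.

**Proposition 1.** *Let $L=3$, $n_0=n_4=1$, $C_b=0$ and $F=z_1^{(4)}(1)$. The following hold for all hidden widths.*

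*(a) Let $\sigma(t)=t\exp(-e^{-t})$, which is entire and satisfies $|\sigma(w)|\le|w|$ for $|\mathrm{Im}\,w|<\pi/2$. Then $F\ll G$, but $D(F\|G)=\infty$.*

*(b) For Swish, Mish, GELU and Softplus, the Fisher information of $F$, its Rényi divergences from $G$ of all orders $\alpha>1$, and $\mathbb E[A^{-1/2}]$ are infinite.*

### 1.6 Application to Bayesian networks

Let $\mathcal L\ge0$ be a bounded Borel likelihood with $\mathbb E\mathcal L(G)>0$. Let $F_{|\mathcal D}$ and $G_{|\mathcal D}$ have the posterior laws, obtained by reweighting the laws of $F$ and $G$ by $\mathcal L$. Since $\mathcal L$ may ignore some coordinates, predictive distributions are included. The next result strengthens [CP, Theorem 6].

**Theorem 5.** *Under Assumption 2, $d_{TV}(F_{|\mathcal D},G_{|\mathcal D})\le C/n$ for large $n$. Under the hypotheses of (1.11), if $F\ll G$ and $n$ is large, then*
$$D(F_{|\mathcal D}\|G_{|\mathcal D})\le\frac{\|\mathcal L\|_\infty}{\mathbb E\mathcal L(F)}\,D(F\|G)\le\frac C{n^2}.$$

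### 1.7 Literature review

#### 1.7.1 Total variation and Wasserstein distances

Without invertibility, the Wasserstein rate $n^{-1/2}$ is known for Lipschitz activations [BT, Tr]. With invertibility, the rate $1/n$ is due to [FHMNP] in dimension one, to [Tr] for $W_p$, and to [CP] for total variation and derivatives in any dimension. Singular covariances are discussed in [CP, Remark 11], for smooth $\sigma$ and the approximating law $\mathcal N(0,\mathbb EA)$. Non-Gaussian weights are treated in [C1, GKR].

Edgeworth expansions in total variation were proved by Celli [C2] and by Nica and Ortmann [NO], again with every $K^{(\ell)}$ invertible. In that setting, the total variation formula in Theorem 3(i) is essentially contained in their work. Recursions of the form (1.8) appear in [Ya, RYH, Ha, NO]. We take from [Tr, CP] the idea of expanding the density on an event where $A$ is close to $K$.

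#### 1.7.2 Relative entropy

Barron [Ba] proved the entropic central limit theorem for i.i.d. sums, and Bobkov, Chistyakov and Götze [BCG] obtained expansions. Both assume that the entropy is finite at some stage. Such sums correspond to $L=1$. For deep networks, the entropy is expanded by formal perturbation theory in [RYH, Appendix A]. We know of no earlier proof that $D(F\|G)\to0$ for a general class of deep nonlinear networks.

The new ingredient is Theorem 4. Its proof estimates sublevel sets of analytic functions by restricting them to lines, which is a classical device (see for instance [NSV]). We apply it one layer at a time, and we use Dickson's lemma to make the result uniform in the widths.

### 1.8 Plan of the paper

Section 2 collects known tools and the moment estimates for $A^{(\ell)}$. Theorem 2 is proved in Section 3 and Theorem 4 in Section 4. The Appendix proves Theorems 3 and 5, Proposition 1 and the technical lemmas.

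## 2 Preliminaries

### 2.1 Three known results

**Ledoux's inequality** [Le, Theorem 2]. Let $g$ be a probability density with respect to $\gamma$, and let $(P_s)$ be the Ornstein–Uhlenbeck semigroup. Then $W_p(g\gamma,\gamma)\le p\,\|\int_0^\infty\nabla P_s(g-1)\,ds\|_p$. For $p>1$, Mehler's formula and Hölder's inequality give $\|\nabla P_s\varphi\|_p\le Ce^{-s}(1-e^{-2s})^{-1/2}\|\varphi\|_p$. Hence
$$W_p(g\gamma,\gamma)\le C_{p,k}\|g-1\|_p. \tag{2.1}$$

**Cartan's estimate** [Lv, Chapter I, Theorem 11]. Let $g$ be holomorphic on $\{|w|\le2er\}$ with $g(0)=1$, and let $0<\eta\le3e/2$. Then, for $|w|\le r$ outside a family of discs whose radii sum to at most $4\eta r$,
$$\log|g(w)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w'|=2er}|g(w')| .$$
Take $\eta=e^{-s}/8$ with $s\ge1$. If $g$ is holomorphic with $|g|\le1$ on the disc of radius $6r$ about a real point $x$, we obtain
$$|g|\ge|g(x)|^{8s}\quad\text{on }[x,x+r],\text{ outside a set of length at most }re^{-s}. \tag{2.2}$$

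**Dickson's lemma** [Di]. Every subset of $\mathbb N_0^j$ has finitely many minimal elements for the coordinatewise order.

### 2.2 Moments of the conditional covariances

**Lemma 1.** *If $B\in\mathcal S_\ell^+$, then $\Psi(Z_B)\in\mathcal S_{\ell+1}$ almost surely. For every polynomially bounded Borel function $g$, the map $B\mapsto\mathbb Eg(Z_B)$ is smooth on $\mathcal S_\ell^+$.*

*Proof.* Let $v\in\ker K^{(\ell+1)}$. Then $\mathbb E[v^T\Psi(Z_{K^{(\ell)}})v]=0$. Since $\Psi$ is positive semi-definite, $\Psi(Z_{K^{(\ell)}})v=0$ almost surely. The laws of $Z_B$ and $Z_{K^{(\ell)}}$ are equivalent, so the same holds for $Z_B$. For the second claim, differentiate under the integral the density of $Z_B$ on the range of $K^{(\ell)}$. ∎

**Proposition 2.** *Let Assumption 2 hold and fix $\eta>0$. There are events $E_\ell\in\mathcal F_{\ell-1}$ such that $X_\ell=(A^{(\ell)}-K^{(\ell)})1_{E_\ell}$ lies in $\mathcal S_\ell$, $|X_{L+1}|\le\eta$, and, for every $s\ge2$,*
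$$\mathbb P(E_\ell^c)=O(n^{-s}),\qquad\mathbb E|X_\ell|^s=O(n^{-s/2}), \tag{2.3}$$
$$\mathbb EX_\ell=M_\ell+O(n^{-2}),\qquad\mathbb EX_\ell^{\otimes2}=S_\ell+O(n^{-2}),\qquad\mathbb EX_\ell^{\otimes3}=O(n^{-2}). \tag{2.4}$$
*Moreover, every moment of $F$ is bounded uniformly in the widths.*

*Proof.* Working backwards from $\ell=L+1$, choose closed balls $\mathcal B_\ell\subset\mathcal S_\ell^+$ of $\mathcal S_\ell$, centred at $K^{(\ell)}$ and of radius $\eta_\ell>0$. We require $\eta_{L+1}\le\eta$, and $|T_\ell-K^{(\ell+1)}|\le\eta_{\ell+1}/2$ on $\mathcal B_\ell$. Let $E_\ell=\{A^{(j)}\in\mathcal B_j\text{ for all }j\le\ell\}$.

The claims are trivial for $\ell=1$. Assume them for $\ell$, and put
$$U=\big(A^{(\ell+1)}-T_\ell(A^{(\ell)})\big)1_{E_\ell},\qquad \bar T(X)=T_\ell(K^{(\ell)}+X)-K^{(\ell+1)},\qquad\bar\Gamma(X)=\Gamma_\ell(K^{(\ell)}+X).$$
Then $X_{\ell+1}=(U+\bar T(X_\ell))1_{E_{\ell+1}}$ and $\bar T(0)=0$.

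Given $\mathcal F_{\ell-1}$, the matrix $U$ is an average of $n_\ell$ centred i.i.d. terms with uniformly bounded moments. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|U|^s=O(n^{-s/2})$ for all $s\ge2$. By Lemma 1, $A^{(\ell+1)}\in\mathcal S_{\ell+1}$ almost surely on $E_\ell$. Therefore $|U|>\eta_{\ell+1}/2$ almost surely on $E_\ell\setminus E_{\ell+1}$. Markov's inequality and the bound $|\bar T(X_\ell)|\le C|X_\ell|$ now give (2.3) for $\ell+1$.

By (2.3) and the Cauchy–Schwarz inequality, the factors $1_{E_\ell}$ and $1_{E_{\ell+1}}$ can be dropped in what follows, at a cost $O(n^{-2})$. The first three conditional moments of $U$ are $0$, $\bar\Gamma(X_\ell)1_{E_\ell}/n_\ell$ and $O(n^{-2})$. With all functions evaluated at $X_\ell$, and up to errors $O(n^{-2})$, we get
$$\mathbb EX_{\ell+1}=\mathbb E\bar T,\qquad\mathbb EX_{\ell+1}^{\otimes2}=\mathbb E\bar T^{\otimes2}+\frac{\mathbb E\bar\Gamma}{n_\ell},\qquad|\mathbb EX_{\ell+1}^{\otimes3}|\le|\mathbb E\bar T^{\otimes3}|+\frac{3|\mathbb E[\bar T\otimes\bar\Gamma]|}{n_\ell}.$$
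For smooth $g$, Taylor's formula and the induction hypothesis give
$$\mathbb Eg(X_\ell)=g(0)+g'(0)M_\ell+\tfrac12g''(0)S_\ell+O(n^{-2}).$$
Apply this to $\bar T$, $\bar T^{\otimes2}$, $\bar\Gamma$, $\bar T^{\otimes3}$ and $\bar T\otimes\bar\Gamma$. Since $M_\ell$ and $S_\ell$ are $O(1/n)$, we obtain (2.4) for $\ell+1$.

Finally, Jensen's inequality gives $\mathbb E|A^{(\ell+1)}|^s\le\mathbb E|\Psi(Z_1^{(\ell)})|^s\le C(1+\mathbb E|A^{(\ell)}|^{s'})$ for some $s'$. By induction the moments of $A^{(L+1)}$, and hence those of $F$, are bounded. ∎

## 3 Entropy and distances to a possibly singular Gaussian law

*Proof of Theorem 2.* Identify $\mathcal R$ with $\mathbb R^k$ through $\Lambda$, so that $G$ has law $\gamma$. Let $\phi_B$ be the density of $\mathcal N(0,B)$. The function $f$ of Definition 1 splits as
$$f=f_0+f_1,\qquad f_0=\mathbb E[1_E\,\phi_{I+\Delta}]/\phi,\qquad f_1\ge0 .$$
The measures $f_1\gamma$ and $\mu_s$ have total mass $\varepsilon$.

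*The density on $E$.* For $t\in[0,1]$, the operator norm of $(I+t\Delta)^{-1}-I$ is at most $1/(2p)$. Hence
$$(\phi_{I+t\Delta}/\phi)^{\pm1}(y)\le Ce^{|y|^2/(4p)} .$$
The heat equation gives $\partial_t^j\phi_{I+t\Delta}=2^{-j}\langle\Delta^{\otimes j},\nabla^{2j}\phi_{I+t\Delta}\rangle$. By Taylor's formula,
$$\Big|\frac{\phi_{I+\Delta}}{\phi}-\sum_{j=0}^3\frac{\langle\Delta^{\otimes j},H_{2j}\rangle}{2^jj!}\Big|(y)\le C|\Delta|^4(1+|y|)^8e^{|y|^2/(4p)} .$$
The right side belongs to $L^p(\gamma)$. Taking expectations on $E$, which has probability at least $3/4$, we obtain
$$\|f_0-1-Q\|_p\le Ch^2,\qquad\|f_0-1\|_p\le Ch,\qquad\|1/f_0\|_2\le C. \tag{3.1}$$
Since $\varepsilon\le h^2$, this proves (1.2).

*Wasserstein distances.* If $g$ is 1-Lipschitz and $|g|\le1$, then
$$\mathbb Eg(\Lambda F)-\mathbb Eg(\Lambda G)=\int gQ\,d\gamma+O(h^2).$$
The supremum of the integral over such $g$ defines a norm on polynomials of degree at most four, and so it is at least $c\|Q\|_2$. This gives the lower bound in (1.3).

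For the upper bound, couple optimally on $E$ and independently on $E^c$:
$$W_p^p(F,G)\le C\,W_p^p\Big(\frac{f_0}{1-\varepsilon}\gamma,\gamma\Big)+C\,\mathbb E[(1+|F|^p)1_{E^c}].$$
Now use (2.1), (3.1) and the Cauchy–Schwarz inequality.

*Entropies.* For $t>0$, both $t\log t-(t-1)$ and $(t-1)-\log t$ differ from $\frac12(t-1)^2$ by at most $C|t-1|^3(1+1/t)$. Since $p\ge6$ and $\int(f_0-1)\,d\gamma=-\varepsilon$, (3.1) yields
$$\int f_0\log f_0\,d\gamma=\tfrac12\|Q\|_2^2+O(h^3+\varepsilon),\qquad-\int\log f_0\,d\gamma=\tfrac12\|Q\|_2^2+O(h^3+\varepsilon).$$
We have $D(G\|F)=-\int\log f\,d\gamma$, and
$$0\le\int\log(f/f_0)\,d\gamma\le\int\sqrt{f_1/f_0}\,d\gamma\le C\sqrt\varepsilon .$$
This proves (1.4).

For (1.5), superadditivity and convexity of $t\log t$ give
$$-\sqrt{f_1}\le f_1\log f_1\le f\log f-f_0\log f_0\le f_1(1+\log_+f).$$
The integral of the left side is at least $-\sqrt\varepsilon$. That of the right side is at most $\varepsilon+\sqrt\varepsilon\,(\int f\log_+^2f\,d\gamma)^{1/2}$.

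Let $u$ be the density of the absolutely continuous part of $\Lambda F$. Then $f\phi\le u$, so $\log_+f\le\log_+u+C(1+|y|^2)$. Consequently
$$\int f\log_+^2f\,d\gamma\le C\big(1+\mathbb E|F|^4+\Xi(\Lambda F)\big), \tag{3.2}$$
and (1.5) follows. Note that (3.2) does not involve the event $E$. ∎

## 4 Bounds on the density of a finite network

In this section Assumptions 2 and 3 hold, and $Y=\Lambda F$. The vector $\theta=(\theta_1,\dots,\theta_{L+1})\in\mathbb R^N$ lists, layer by layer, the weights and (if $C_b>0$) the biases as they appear in (1.6). The scaling by the widths therefore enters only through the law of $\theta$.

### 4.1 Activation patterns

Partition $\mathbb R$ into finitely many points and open intervals $I_\iota$. Choose $\sigma_\iota\in\mathcal H$ whose derivatives of order at most $q$ agree with those of $\sigma$ on $I_\iota$. For a point, a polynomial will do. If $\sigma\in\mathcal H$, we use a single piece.

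A *pattern* $\tau$ assigns an index $\tau(\ell,j,i)$ to each hidden neuron $(\ell,j)$ and input $i$. There are at most $C^N$ patterns. Each defines a *frozen network*
$$y^{(0)}_{j,i}=x^{(i)}_j,\qquad z^{(\ell)}_{j,i}=b_j^{(\ell)}+\sum_{j'}W^{(\ell)}_{jj'}y^{(\ell-1)}_{j',i},\qquad y^{(\ell)}_{j,i}=\sigma_{\tau(\ell,j,i)}\big(z^{(\ell)}_{j,i}\big).$$
The same substitution in (1.7) turns $Y$ into a real analytic map $Y_\tau:\mathbb R^N\to\mathbb R^k$.

Let $\Theta_\tau$ be the set of $\theta$ for which $z_j^{(\ell)}(x^{(i)})\in I_{\tau(\ell,j,i)}$ for all $\ell,j,i$. These sets partition $\mathbb R^N$, and on $\Theta_\tau$ the true and frozen networks coincide. Call $\tau$ *regular* if the differential of $Y_\tau$ has rank $k$ somewhere. Otherwise the image of $Y_\tau$ is Lebesgue-null, by Sard's theorem.

A function is *of level $\ell$* if it is a polynomial in the coordinates of $\theta_1,\dots,\theta_\ell$ and in the quantities
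$$\sigma^{(s)}_{\tau(\ell',j,i)}\big(z^{(\ell')}_{j,i}\big),\qquad \ell'\le\min(\ell,L),\quad s\le C,$$
with degree at most $C$ and with coefficients whose moduli sum to at most $N^C$. We use three facts.

- The coordinates of $Y_\tau$ are of level $L+1$, by (1.7).
- Sums, products and partial derivatives preserve the level. For derivatives this follows from the chain rule, by induction on $\ell'$.
- Setting $\theta_\ell=0$ makes every $z^{(\ell)}_{j,i}$ vanish, so it lowers the level from $\ell$ to $\ell-1$.

Each operation may increase $C$, but we perform only a bounded number of them.

Below, $t\ge\max(N,t_0)$ for a large constant $t_0$, and constants do not depend on $t$ or $\tau$. Let $v_\ell$ be the vector listing the number $1$, the inputs, $\theta_1,\dots,\theta_\ell$, and all $z^{(\ell')}_{j,i},y^{(\ell')}_{j,i}$ with $\ell'\le\min(\ell,L)$. Since $\sigma$ is polynomially bounded, there is $\rho=t^{C}\ge t$ such that
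$$|v_{L+1}|\le\rho\quad\text{on }\Theta_\tau\cap\{|\theta|\le t\}. \tag{4.1}$$
By the growth condition in Definition 2,
$$\text{functions of level }\ell\text{ are bounded by }\exp(t^C)\text{ on }\{|v_\ell|\le2\rho\}. \tag{4.2}$$

### 4.2 Proof of Theorem 4

We need two lemmas, proved in Section 5.3.

**Lemma 2.** *There are constants $b\ge1$ and $c>0$ with the following property. For all widths and every regular pattern $\tau$, there are a $k\times k$ minor $\mathcal J_\tau$ of the differential of $Y_\tau$ and a multi-index $\beta$ with $|\beta|\le b$ such that $|\partial^\beta\mathcal J_\tau(0)|\ge c$.*

**Lemma 3.** *There is a constant $C_1$ such that, for $t\ge\max(N,t_0)$, the sets*
$$\Theta_{\tau,t}=\big\{\theta\in\Theta_\tau:\ |\theta|\le t,\ |\mathcal J_\tau(\theta)|\ge\exp(-t^{C_1})\big\}$$
*satisfy $\sum_{\tau\ \mathrm{regular}}\mathbb P(\theta\in\Theta_\tau\setminus\Theta_{\tau,t})\le2e^{-t}$.*

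*Proof of Theorem 4.* Fix a regular $\tau$. Let $\vartheta\in\mathbb R^k$ be the variables defining the minor $\mathcal J_\tau$, and condition on all the others.

By (4.2), on $\{|v_{L+1}|\le2\rho\}$ the differential of $v_{L+1}$ and the first two differentials of $Y_\tau$ have norm at most $B=\exp(t^C)$. By (4.1) and a first-exit argument along segments, this set contains the ball of radius $1/B$ about any point of $\Theta_{\tau,t}$.

At such a point, the least singular value of $\partial Y_\tau/\partial\vartheta$ is at least $B^{1-k}\exp(-t^{C_1})$. Within distance $r=\frac12B^{-k}\exp(-t^{C_1})$, this matrix changes by at most half that amount. So $\vartheta\mapsto Y_\tau$ is injective on the ball of radius $r$.

It follows that each fibre of $\vartheta\mapsto Y_\tau$ meets $\Theta_{\tau,t}$ in an $r$-separated set, which has at most $(3t/r)^k$ points. The density of $\vartheta$ is at most $(CN)^{k/2}$. By the area formula, the measure $\mathbb P(Y\in\cdot\,,\ \theta\in\Theta_{\tau,t})$ has a density bounded by
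$$(CN)^{k/2}(3t/r)^k\exp(t^{C_1})\le\exp(t^C).$$
Summing over the at most $C^N$ regular patterns gives a density $u_t\le\exp(t^{C_2})$.

Letting $t\to\infty$ in Lemma 3 shows that the regular patterns contribute an absolutely continuous measure to the law of $Y$. The other patterns contribute a singular one. Thus the density $u$ in Definition 1 satisfies $u\ge u_t$ and $\int(u-u_t)\le2e^{-t}$.

Where $\log u>1+t^{C_2}$ we have $u\le2(u-u_t)$. Therefore
$$\int_{\{\log u>1+t^{C_2}\}}u\,dy\le4e^{-t},\qquad t\ge\max(N,t_0).$$
Integrating this tail bound gives $\Xi(Y)\le CN^{2C_2}$. ∎

## 5 Appendix

### 5.1 Proofs of Theorems 3 and 5

*Proof of (1.10).* The upper bound follows from (1.8). Norms on polynomials of degree at most four are equivalent, so by (1.1) it suffices to show that $|\tilde S|\ge c/n_L$.

Pick a coordinate of $G$ with positive variance, and let $(i,J)$ be its jet index. Choose $v\in\mathbb R^k$ such that $\langle v,\Lambda\,\cdot\,\rangle$ equals this coordinate on $\mathcal R$. Then $v^T\lambda(B)v=B_{(i,J),(i,J)}$ for all $B\in\mathcal S_{L+1}$. By induction every $S_\ell$ is a positive semi-definite form on matrices, so (1.8) gives
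$$\langle\tilde S,v^{\otimes4}\rangle\ge\frac{C_W^2}{n_L}\mathrm{Var}\big(\Phi_{i,J}(Z)^2\big),\qquad Z=Z_{K^{(L)}} .$$
It remains to check that this variance is positive.

If $J=0$, then $\Phi_{i,0}(Z)=\sigma(Z_{i,0})$. The variance of $Z_{i,0}$ is positive, by induction on the layer, because $x^{(i)}\ne0$. The function $\sigma^2$ is continuous and non-constant, and the claim follows.

If $J\ne0$, then $C_W\mathbb E\,\Phi_{i,J}(Z)^2$ is the variance of the chosen coordinate, hence positive. But $\Phi_{i,J}(\xi)\to0$ as $\xi\to0$, and $0$ lies in the support of $Z$. So $\Phi_{i,J}(Z)^2$ is not almost surely constant. ∎

*Proof of (i).* We may assume $p\ge6$. Apply Proposition 2 with $\eta$ so small that $\Delta=\lambda(X_{L+1})$ satisfies $|\Delta|\le1/(4p)$. On $E=E_{L+1}$ we have $A^{(L+1)}\in\mathcal S_{L+1}$, so the range of $A$ lies in $\mathcal R$. For large $n$, Assumption 1 therefore holds with $\mathcal F=\mathcal F_L$, $h=C/n$ and $\varepsilon=O(n^{-s})$ for every $s$. The moments of $F$ are bounded, so (1.2)–(1.4) give the claims. ∎

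*Proof of (ii).* Theorem 4 and (3.2) show that $D_{ac}(F\|G)$ is finite at all widths. This gives the equivalence. If $\max_\ell n_\ell\le n^a$, then $N\le Cn^{2a}$, so $\Xi(\Lambda F)\le Cn^C$. Since $\varepsilon$ decays faster than every power of $n$, (1.5) and (1.1) give (1.11). ∎

*Proof of (iii).* Here $F$ is real analytic in $\theta$, and there is only one pattern. For large $n$ we have $\mathbb P(E)>0$, and $F\in\mathcal R$ almost surely on $E$. An analytic function that vanishes on a set of positive measure vanishes identically, so $F\in\mathcal R$ for every $\theta$.

The law of $\Lambda F$ dominates the nonzero measure $f_0\gamma$, so the pattern is regular. As shown in Section 4.2, $\Lambda F$ then has a density. Hence $F\ll G$. ∎

*Proof of Theorem 5.* Write $m_F=\mathbb E\mathcal L(F)$ and $m_G=\mathbb E\mathcal L(G)$. For every Borel set $B$,
$$\big|\mathbb E[(\mathcal L1_B)(F)]-\mathbb E[(\mathcal L1_B)(G)]\big|\le\|\mathcal L\|_\infty d_{TV}(F,G).$$
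Thus $m_F\to m_G$, and $d_{TV}(F_{|\mathcal D},G_{|\mathcal D})\le2\|\mathcal L\|_\infty d_{TV}(F,G)/m_G$.

For the entropy we use the perturbation argument of Holley and Stroock [HS]. The relative density of the posteriors is $fm_G/m_F$. Since $\log(m_G/m_F)\le(m_G-m_F)/m_F$,
$$D(F_{|\mathcal D}\|G_{|\mathcal D})=\frac1{m_F}\int\mathcal Lf\log f\,d\nu+\log\frac{m_G}{m_F}\le\frac1{m_F}\int\mathcal L\,(f\log f-f+1)\,d\nu .$$
The last bracket is nonnegative and has integral $D(F\|G)$. Theorem 3 concludes the proof. ∎

### 5.2 Proof of Proposition 1

In this proof constants may depend on the widths. For large $s$, consider the event that the weights of layers 1 and 2 lie in $[s,2s]$, those of layer 3 in $[-2s,-s]$, and those of layer 4 in $[-1,1]$. Its probability is at least $e^{-Cs^2}$.

All five activations satisfy $\sigma(t)\ge t/2$ for large $t$. On this event, therefore, $z_j^{(1)}\ge s$, $z_j^{(2)}\ge s^2/2$ and $z_j^{(3)}\le-s^3/4$. Hence
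$$\mathbb P(|F|\le\eta_s)\ge e^{-Cs^2},\qquad\eta_s=n_3\sup_{t\le-s^3/4}|\sigma(t)|, \tag{5.1}$$
whereas $\mathbb P(|G|\le\eta_s)\le C\eta_s$.

In case (a), $\sigma$ vanishes only at $0$, so $A>0$ almost surely and $F\ll G$. Also $\eta_s\le\exp(-e^{s^3/5})$. The data processing inequality for the set $[-\eta_s,\eta_s]$ gives
$$D(F\|G)\ge e^{-Cs^2}\big(e^{s^3/5}-C\big)-\log2\longrightarrow\infty .$$

In case (b), $\eta_s\le e^{-s^3/5}$. If $f\in L^\alpha(\nu)$ for some $\alpha>1$, Hölder's inequality would give $\mathbb P(|F|\le\eta_s)\le C\eta_s^{1-1/\alpha}$, contradicting (5.1). So the Rényi divergences are infinite. For the same reason the density of $F$ is unbounded. Finite Fisher information would make it bounded, and so would $\mathbb E[A^{-1/2}]<\infty$. ∎

### 5.3 Proofs of the technical lemmas

#### 5.3.1 Proof of Lemma 2

The *type* of a hidden neuron $(\ell,j)$ is the tuple $(\tau(\ell,j,i))_{i\le d}$. There are finitely many types. To each pattern associate its *count vector*, which records the number of neurons of each type in each layer. Its dimension does not depend on the widths, and it determines $Y_\tau$ up to a permutation of the variables.

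Consider the count vectors of all regular patterns, at all widths. By Dickson's lemma, finitely many of them are minimal. For each minimal one, fix a pattern $\tau'$ and a minor $\mathcal J_{\tau'}$ that is not identically zero. By analyticity, we can also fix $\beta$ with $\partial^\beta\mathcal J_{\tau'}(0)\ne0$. These finitely many choices determine $b$ and $c$.

The count vector of any regular $\tau$ dominates a minimal one. So deleting some hidden neurons and relabelling the others yields one of the chosen $\tau'$. If all parameters attached to deleted neurons are set to zero, $Y_\tau$ becomes $Y_{\tau'}$. This restriction commutes with differentiation in the remaining variables. The same minor and multi-index therefore satisfy $\partial^\beta\mathcal J_\tau(0)=\partial^\beta\mathcal J_{\tau'}(0)$. ∎

#### 5.3.2 An estimate in one variable

The shape of $\Omega_\delta$ is used here: a chain of $O(\log R)$ discs joins $0$ to $R$ inside it.

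**Lemma 4.** *Let $R\ge2$ and $s\ge1$, and let $g$ be holomorphic with $|g|\le1$ on $\Omega_\delta\cap\{|w|<2R\}$. Then, with $C=C(\delta)$,*
$$|g|\ge|g(0)|^{sR^C}\quad\text{on }[0,R],\text{ outside a set of length at most }4Re^{-s}.$$

*Proof.* Start from $x_0=0$. Given $x_j<R$, put $r_j=\delta(1+x_j)/12$. On the disc of radius $6r_j$ about $x_j$ we have $1+\mathrm{Re}\,w>(1+x_j)/2$ and $|w|<2R$. So this disc lies in the domain of $g$.

Apply (2.2) with $s=1$. Since $1/e<1/2$, there is $x_{j+1}\in[x_j+r_j/2,\,x_j+r_j]$ with $|g(x_{j+1})|\ge|g(x_j)|^8$. As $1+x_{j+1}\ge(1+\delta/24)(1+x_j)$, the first index $j_*$ with $x_{j_*}\ge R$ is at most $C\log R$.

The intervals $[x_j,x_j+r_j]$, $j<j_*$, cover $[0,R]$, and $\sum_{j<j_*}r_j\le2x_{j_*}\le4R$. Apply (2.2) on each of them, using $|g(x_j)|\ge|g(0)|^{8^j}$ and $8^{j_*}\le R^C$. ∎

#### 5.3.3 Proof of Lemma 3

Fix a regular $\tau$, and split the multi-index of Lemma 2 by layers as $\beta=(\beta_1,\dots,\beta_{L+1})$. Define
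$$P_{L+1}=\mathcal J_\tau,\qquad P_{\ell-1}=\partial_{\theta_\ell}^{\beta_\ell}P_\ell\big|_{\theta_\ell=0}.$$
Then $P_\ell$ is of level $\ell$, and $|P_0|=|\partial^\beta\mathcal J_\tau(0)|\ge c$.

**Claim.** For each $C'$ there is $C''$ with the following property. If $\theta_1,\dots,\theta_{\ell-1}$ satisfy $|v_{\ell-1}|\le\rho$ and $|P_{\ell-1}|\ge\eta:=\exp(-t^{C'})$, then
$$\mathrm{Leb}\big\{\theta_\ell:\ |\theta_\ell|\le t,\ |P_\ell|<\exp(-t^{C''})\big\}\le e^{-t^3}.$$

*Step 1: holomorphic extension.* Write $g(\theta_\ell)=P_\ell$. Each $z^{(\ell)}_{j,i}$ is a linear form $\langle\mathbf a_{j,i},\theta_\ell\rangle$, with $\mathbf a_{j,i}$ real and $|\mathbf a_{j,i}|\le\rho$. So $g$ is a polynomial of bounded degree in $\theta_\ell$ and in the quantities $\sigma_\iota^{(s)}(\langle\mathbf a_{j,i},\theta_\ell\rangle)$. By (4.2), the moduli of its coefficients sum to at most $\exp(t^C)$.

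Choose $\delta$ that works for the finitely many functions $\sigma_\iota^{(s)}$ involved. Then $g$ is holomorphic on
$$\mathcal U=\big\{\zeta\text{ complex}:\ |\zeta|<6t,\ \langle\mathbf a_{j,i},\zeta\rangle\in\Omega_\delta\text{ for all }j,i\big\}.$$
On $\mathcal U$, the function $g$ and its partial derivatives of order at most $b+1$ are bounded by $B=\exp(t^C)$.

*Step 2: a point where $g$ is not too small.* Let $\kappa=\eta/(2bB\rho)$. The difference quotient
$$\kappa^{-|\beta_\ell|}\sum_{\alpha\le\beta_\ell}(-1)^{|\beta_\ell-\alpha|}\binom{\beta_\ell}{\alpha}g(\kappa\alpha)$$
is an average of $\partial^{\beta_\ell}g$ over real points of $\ell^1$-norm at most $b\kappa$. Since $\partial^{\beta_\ell}g(0)=P_{\ell-1}$, its modulus is at least $\eta-b\kappa B\ge\eta/2$. So one of the nodes $\zeta_0=\kappa\alpha$ satisfies
$$|\zeta_0|\le1/\rho,\qquad|g(\zeta_0)|\ge(\kappa/2)^b\,\eta/2\ge\exp(-t^C).$$

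*Step 3: restriction to rays.* Let $\omega$ be a real unit vector and $R=2t\rho$. Along the line $\zeta=\zeta_0+w\omega/\rho$, each linear form equals $\alpha_0+\alpha_1w$ with $\alpha_0,\alpha_1\in[-1,1]$. For $w\in\Omega_{\delta/2}$,
$$|\alpha_1\mathrm{Im}\,w|<\tfrac\delta2\big(1+|\alpha_1\mathrm{Re}\,w|\big)\le\delta\big(1+|\alpha_0+\alpha_1\mathrm{Re}\,w|\big).$$
Hence $\zeta\in\mathcal U$ whenever $w\in\Omega_{\delta/2}$ and $|w|<2R$.

Apply Lemma 4 to $w\mapsto g(\zeta_0+w\omega/\rho)/B$, with $s=2t^3$. It gives $|g(\zeta_0+r\omega)|\ge\exp(-t^{C''})$ for all $r\in[0,2t]$ outside a set of length at most $8te^{-2t^3}$.

These segments cover $\{|\theta_\ell|\le t\}$. The dimension of $\theta_\ell$ is at most $t$, and the areas of unit spheres are bounded uniformly in the dimension. In polar coordinates about $\zeta_0$, the exceptional set therefore has measure at most $C(2t)^te^{-2t^3}\le e^{-t^3}$. This proves the Claim.

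*Conclusion.* Take $t_0$ so large that $c\ge e^{-t_0}$. Starting from $C^{(0)}=1$, the Claim produces exponents $C^{(1)},\dots,C^{(L+1)}$, and we set $C_1=C^{(L+1)}$.

Suppose that $\theta\in\Theta_\tau\setminus\Theta_{\tau,t}$ and $|\theta|\le t$. There is a first $\ell\ge1$ with $|P_\ell|<\exp(-t^{C^{(\ell)}})$. By (4.1), the hypotheses of the Claim hold for this $\ell$, and they involve only $\theta_1,\dots,\theta_{\ell-1}$. The vector $\theta_\ell$ is independent of these and has density at most $(CN)^N$. Summing over $\ell$ and $\tau$, this case has probability at most
$$C^N(L+1)(CN)^Ne^{-t^3}\le e^{-t}.$$

Finally, every parameter has variance at most $v=\max(C_b,C_W)$. Thus $\mathbb P(|\theta|>t)\le2^{N/2}e^{-t^2/(4v)}\le e^{-t}$ for $t\ge\max(N,t_0)$. ∎
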